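# Updating Once, Updating to Convergence, and the Cubic Loss in Between

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized value iteration (GVI) is obtained from a regularized policy search by cutting an inner fixed-point iteration down to one sweep per policy update. We ask what happens when it is cut down to $n$ sweeps. Without approximation errors, the limit is the same for every $n$. With errors of size $\epsilon$, the worst-case loss is far from monotone in $n$. Let $H=1/(1-\gamma)$, and consider the max operator. Dynamic policy programming (DPP) loses $2\epsilon H$ with one sweep. We prove that it loses $(n+2)\epsilon H^2$, to leading order, when $2\le n\ll H$. The loss reaches order $\epsilon H^3$ at $n\approx H$, stays there until $\gamma^n$ approaches $1-\gamma$, and then falls to order $\epsilon H^2$. For a general gap coefficient $\alpha$, we show that $\alpha=1/n$ is the threshold above which regularization makes the leading term worse than that of plain value iteration. For DPP, averaging the iterates between policy updates removes the excess loss.

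## 1 Introduction

Approximate dynamic programming algorithms are commonly compared by how much they amplify errors. If every sweep over the Q-table makes an error of at most $\epsilon$, approximate value iteration (AVI) asymptotically loses at most $2\epsilon H^2$, where $H=1/(1-\gamma)$. This bound is tight (Bertsekas and Tsitsiklis 1996; Scherrer and Lesner 2012).

Regularizing toward a baseline policy can help. DPP (Azar, Gómez, and Kappen 2012) averages its errors, and its loss is linear in $H$ (Vieillard et al. 2020a). Kozuno, Uchibe, and Doya (2017) placed DPP, advantage learning and value iteration in one family, GVI.

Their derivation of GVI passes through two algorithms. The first iterates a regularized Bellman operator to convergence before it replaces the baseline. The second applies the operator once. Between them lies the natural compromise of applying it $n$ times. One might expect this compromise to be about as reliable as the two extremes.

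We show that it can be much less reliable than either extreme, and than using no regularization. For DPP with the max operator, the picture is as follows.

| Sweeps per policy update | Worst-case asymptotic loss |
|---|---|
| $n=1$ (known) | $2\epsilon H$ |
| $2\le n\ll H$ | $(1+o(1))(n+2)\epsilon H^2$ |
| $n\ge H$ and $\gamma^nH\ge 2$ | $\Theta(\epsilon H^3)$ |
| $\gamma^nH\le 1/2$ | $\Theta(\epsilon H^2)$ |

Our contributions are:

- a convergence theorem for GVI with any number of sweeps;
- matching upper and lower bounds for DPP, with a transition at $\gamma^n=1-\gamma$;
- a threshold $\alpha=1/n$ for the gap coefficient, and a cubic loss at $n\approx H$ for every fixed $\alpha>0$;
- a modified policy update for DPP that restores the guarantee of AVI for every $n$.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We consider finite Markov decision processes (MDPs) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $0<\gamma<1$. Norms are supremum norms, and inequalities between functions are pointwise. A function of the state is also regarded as a function of the state and action. We write

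$$(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad (\pi Q)(s)=\sum_a\pi(a|s)Q(s,a).$$

The value of a policy $\pi$ is $V^\pi$. The optimal values are $V^*$ and $Q^*$, and $\pi^*$ is an optimal policy. We often use the identity $1+\gamma H=H$.

The mellowmax operator (Asadi and Littman 2017) is

$$m_\beta Q(s)=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_a e^{\beta Q(s,a)}\Big),$$

and $m_\infty=m$ is the maximum over actions. These operators are monotone and convex, vanish at $0$, and commute with adding a function of the state. The operator $T_\beta Q=r+\gamma Pm_\beta Q$ has a unique fixed point $Q^\beta$.

### 2.2 Generalized Value Iteration

For $\alpha\in[0,1]$ and $\beta\in(0,\infty]$, GVI is the iteration

$$Q_{t+1}=T_\beta Q_t+\alpha(Q_t-m_\beta Q_t).$$

It is DPP when $\alpha=1$, and advantage learning (Bellemare et al. 2016) when $\alpha<1$ and $\beta=\infty$.

GVI originates in a control problem with an entropy bonus and a Kullback–Leibler (KL) penalty toward a baseline $\widetilde\pi$. The optimal value of that problem is the fixed point of

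$$V\mapsto\frac1\beta\log\sum_a\widetilde\pi(a|\cdot)^\alpha\exp\big(\beta(r+\gamma PV)(\cdot,a)\big).\tag{1}$$

Up to additive constants, GVI applies (1) once and takes the normalized summands as its next baseline.

## 3 The Algorithm and Theoretical Analyses

### 3.1 GVI with $n$ Sweeps

Applying (1) $n$ times per baseline gives, again up to constants,

$$Q_{t+1}=T_\beta Q_t+\alpha\,(Q_{kn}-m_\beta Q_{kn})+\varepsilon_t,\qquad kn\le t<(k+1)n.\tag{2}$$

Here $\varepsilon_t$ is the approximation error, and the $k$-th baseline is proportional to $\exp(\beta Q_{kn})$. We call the multiples of $n$ *refresh times*. Proofs are in the appendices.

**Theorem 1 (Convergence).** *Suppose that $\varepsilon_t=0$ for all $t$. Let $n\ge1$, $\beta\in(0,\infty]$ and $Q_0$ be arbitrary. If $\alpha<1$ and $\theta=\beta/(1-\alpha)$, then*

$$Q_t\to m_\theta Q^\theta+\frac{Q^\theta-m_\theta Q^\theta}{1-\alpha}.$$

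*If $\alpha=1$, then $m_\beta Q_t\to V^*$ and $Q_{kn}/k\to Q^*-V^*$.*

The limits do not depend on $n$. The response to errors does.

### 3.2 Performance of DPP with $n$ Sweeps

From now on $\beta=\infty$, and $\pi_k$ denotes a greedy policy with respect to $Q_{kn}$.

**Definition (Worst-Case Loss).** For fixed $\gamma$ and $\epsilon>0$, let

$$\Lambda_n(\alpha)=\sup_{R>0}\ \limsup_{k\to\infty}\ \sup\,\|V^*-V^{\pi_k}\|.$$

The inner supremum is over finite MDPs with $\|r\|\le R$, initial tables with $\|Q_0\|\le R$, errors with $\|\varepsilon_t\|\le\epsilon$, and choices of greedy policy.

Thus $\Lambda_n(\alpha)$ is the smallest possible error term in a performance bound whose remaining terms vanish as $k\to\infty$. The known cases are $\Lambda_n(0)=2\epsilon H^2$ and $\Lambda_1(1)=2\epsilon H$.

**Theorem 2 (Worst-Case Loss of DPP).** *Let $n\ge2$ and $\kappa=\gamma^nH$.*

*(a) For every $\gamma$,*
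$$\gamma^{2n+1}(n+2)\,\epsilon H^2\le\Lambda_n(1)\le(n+2)\,\epsilon H^2.$$

*(b) If $\kappa>1$ and $H\ge8$, then*
$$\frac{1-1/\kappa}{24}\min\{n,H\}\,\epsilon H^2\le\Lambda_n(1)\le2\min\{n,H\}\,\epsilon H^2.$$

*(c) If $\kappa<1$, then*
$$2\epsilon H^2\le\Lambda_n(1)\le\frac4{1-\kappa}\,\epsilon H^2.$$

**Remark 1.** For large $H$, a second sweep raises the loss from $2\epsilon H$ to about $4\epsilon H^2$, twice the loss of AVI. The single sweep in the derivation of DPP is therefore essential to its robustness.

**Remark 2.** The factor $n$ cannot be explained only by the number of errors made between policy updates. AVI is also perturbed at every sweep, and its loss does not depend on $n$. Moreover, the factor disappears when $n$ passes $\ln H/\ln(1/\gamma)\approx H\ln H$. The fall from cubic to quadratic order takes place within a window of $O(H)$ sweeps.

### 3.3 Dependence on the Gap Coefficient

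**Theorem 3 (Threshold at $\alpha=1/n$).** *For $n\ge2$ and $\alpha\in[0,1]$,*

$$2\epsilon H^2\le\Lambda_n(\alpha)\le\Big(4+\frac{2\alpha(n-2)}{1+\alpha}\Big)\epsilon H^2.\tag{3}$$

*Furthermore:*

*(a) If $\alpha<1/n$ and $\mu=(n\alpha)^{1/n}$, then $\Lambda_n(\alpha)\le2\epsilon H^2+\dfrac{2\mu}{1-\mu}\,\epsilon H$.*

*(b) If $\alpha>1/n$, then $\Lambda_n(\alpha)\ge2\gamma^2\Big(1+\dfrac{n\alpha-1}{n-1}\Big)\epsilon H^2$.*

*(c) If $n\le H$, then $\Lambda_n(\alpha)\ge\frac18\gamma^{2n+1}\alpha^4(n-1)\,\epsilon H^2$.*

**Remark 3.** Fix $n\ge 2$ and $\alpha$, and let $\gamma\to1$. The ratio of $\Lambda_n(\alpha)$ to the loss of AVI tends to $1$ if $\alpha<1/n$. Its lower limit exceeds $1$ if $\alpha>1/n$.

**Remark 4.** When $2\le n\le H$, we have $\gamma^{2n+1}\ge1/32$. For each fixed $\alpha>0$, the loss in this range therefore has order $n\epsilon H^2$.

### 3.4 The Cause of the Loss, and a Remedy

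A policy update judges actions by the values from a single sweep. Suppose that the value of a state sinks between refresh times and jumps back at the last sweep. A good action that returns to this state is then always judged by the depressed value. The gap term keeps that action suppressed during the other sweeps. The resulting loss is about $H$ times the size of the jump.

Errors alone can produce a jump of $2\epsilon H$. The gap term can add a contribution of the same order for each further sweep. This suggests letting every sweep take part in the policy update.

**Proposition 4 (Averaged Policy Update).** *Let $\alpha=1$. For $k\ge1$, replace $Q_{kn}$ by $\frac1n\sum_{i=0}^{n-1}Q_{kn-i}$, both in the gap term of (2) and in the definition of $\pi_k$. The worst-case loss of this algorithm is at most $2\epsilon H^2$ for every $n$.*

## 4 Numerical Values

The table evaluates our bounds at $\gamma=0.99$, in units of $\epsilon H^2$. These are values of the formulas, not simulation results. Here $\kappa$ crosses $1$ between $n=458$ and $n=459$.

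| | AVI | DPP, $n=1$ | $n=2$ | $n=10$ | $n=50$ | $n=600$ |
|---|---|---|---|---|---|---|
| Lower bound | 2 | 0.02 | 3.8 | 9.7 | 18.8 | 2 |
| Upper bound | 2 | 0.02 | 4 | 12 | 52 | 5.3 |

## 5 Related Work

The closest results concern $n=1$. Azar, Gómez, and Kappen (2012) and Kozuno, Uchibe, and Doya (2017; 2019) bounded the loss by weighted sums of errors. Vieillard et al. (2020a) obtained the linear horizon dependence for KL regularization, and Vieillard, Pietquin, and Geist (2020b) carried it over to Munchausen value iteration. Kozuno et al. (2022) refined the analysis for $\beta=\infty$ and derived sample complexity bounds. The summation in our Lemma 6 is the device common to these analyses. We know of no earlier error analysis of (2) for $\alpha>0$ and $n\ge2$.

Modified policy iteration interpolates between value and policy iteration in a different way: it repeats the *evaluation* operator of a fixed policy. Its unregularized error bound does not depend on the number of repetitions when the error is measured per outer iteration (Scherrer et al. 2015). Geist, Scherrer, and Pietquin (2019) analyzed regularized versions. In (2), every sweep optimizes over policies and only the baseline is fixed, so those results do not apply.

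We borrow two further ideas. Bellemare et al. (2016) proved convergence of advantage learning by showing that its state values are almost increasing. Theorem 1 and Lemma 5 extend that argument. Chains that transport errors, and self-loops that turn one wrong choice into a large loss, come from the tightness examples of Bertsekas and Tsitsiklis (1996) and Scherrer and Lesner (2012).

## 6 Conclusion

Intermediate numbers of sweeps preserve the limit of GVI but can destroy its robustness. In the worst case, DPP should update its baseline after every sweep, or wait until $\gamma^n$ is well below $1-\gamma$, or average the intervening iterates.

Our error bounds concern the max operator and adversarial errors. The lower bounds use chosen initial tables, and some use very large MDPs. We have not determined the behavior exactly at $\kappa=1$, or the leading constant for $1/n\le\alpha<1$.

## Appendix A. Proof of Theorem 1

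Throughout the appendices, *block $k$* is the set of times $kn<t\le(k+1)n$.

Put $V_t=m_\beta Q_t$, $G_k=Q_{kn}-V_{kn}$ and $y_t=r+\gamma PV_{t-1}$. Then $m_\beta G_k=0$, and

$$V_t=m_\beta(\alpha G_k+y_t)\ \text{ in block }k,\qquad G_k=\alpha G_{k-1}+y_{kn}-V_{kn}.$$

We claim that for $t\ge1$,

$$V_{t+1}-V_t\ge\min(y_{t+1}-y_t)\ge\gamma\min(V_t-V_{t-1}).$$

If $t$ and $t+1$ lie in the same block, this follows from monotonicity of $m_\beta$. If $t=kn$, it suffices to show $m_\beta(\alpha G_k+y_t)\ge V_t$. By convexity,

$$m_\beta(\alpha G_k+y_t)-V_t=m_\beta\big((1+\alpha)G_k-\alpha G_{k-1}\big)\ge(1+\alpha)m_\beta G_k-\alpha m_\beta G_{k-1}=0.$$

This proves the claim, so the decreases of $V_t$ are summable. Convexity also gives $m_\beta(\alpha G_k)\le0$. Hence $V_t\le\max y_t$, and $V_t$ is bounded above. It follows that $V_t$ converges to some $V$. Let $y=r+\gamma PV$.

If $\alpha<1$, then $G_k\to(y-V)/(1-\alpha)$. The identity $m_\beta G_k=0$ gives $m_\theta y=V$, so $y=Q^\theta$. The limit of $Q_t=\alpha G_k+y_t$ is then as stated.

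If $\alpha=1$, then $G_k/k\to y-V$. Since $0\le mG_k\le\beta^{-1}\log|\mathcal A|$, we obtain $my=V$. Thus $y=Q^*$ and $V=V^*$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof Sketch

We rewrite the algorithm in terms of costs. Lemma 5 limits how fast the estimated cost can rise. Lemma 6 shows that the loss is governed by how far this estimate falls, on average, at the last sweep of a block. We bound that fall either by the preceding rise or by contraction within the block.

### B.2 Proofs

By scaling, assume $2\epsilon=1$ here and in Appendix C. Put

$$c=V^*-Q^*,\qquad q_t=V^*+H/2-Q_t,\qquad \xi_t=1/2-\varepsilon_{t-1}\in[0,1].$$

Then (2) becomes

$$\begin{aligned}p_t&=c+\gamma Pv_{t-1}+\xi_t, & q_t&=\alpha g_k+p_t\quad\text{in block }k,\\ v_t&=\min_a q_t, & g_k&=q_{kn}-v_{kn}.\end{aligned}\tag{4}$$

We call $g_k$ the *gap*. We have $c\ge0$, $\pi^*c=0$, $g_k\ge0$ and $\pi_kg_k=0$.

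Fix $R$. We write $x\preceq y$ if $x\le y+o(1)$ as time tends to infinity, uniformly over the instances in the inner supremum defining $\Lambda_n$. For uniformly bounded sequences, $x_t\preceq\gamma x_{t-1}+b$ implies $x_t\preceq Hb$.

Since $\min p_t\le v_t\le\max p_t$, the functions $v_t$ are uniformly bounded and $v_t\succeq0$.

**Lemma 5.** *For $1\le l\le n$,*
$$v_{t+l}-v_t\preceq H\Big(1+\frac{\alpha(l-1)}{1+\alpha}\Big).$$

*Proof.* Let $\lambda=1/(1+\alpha)$. Set $w_j=(1-\lambda)\lambda^{j-1}$ for $1\le j<l$, and $w_l=\lambda^{l-1}$. These weights sum to $1$, and $w_i=\alpha\sum_{j>i}w_j$ for $i<l$. Define

$$F_{t,l}=\sum_{j=1}^lw_j(v_{t+j}-v_t)=\sum_{j=1}^l\lambda^{j-1}(v_{t+j}-v_{t+j-1}).$$

Fix $t\ge1$, a state, and an action minimizing $q_t$ at that state. At this pair, write $u_j=v_{t+j}-v_t$ and $x_j=p_{t+j}-p_t$. Note that $v_t\ge p_t$ there. We show that $\sum w_ju_j\le\sum w_jx_j$.

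If $t$ is a refresh time, the action has gap zero in the next block. Hence $u_j\le x_j$ for all $j$.

Otherwise, let $t+i$ be the next refresh time. For $j\le i$ the gap is unchanged, so $u_j\le x_j$. This suffices if $i\ge l$. If $i<l$, the new gap of the action is $x_i-u_i$. Hence $u_j\le x_j+\alpha(x_i-u_i)$ for $i<j\le l$, and

$$\sum_jw_j(u_j-x_j)\le\Big(\alpha\sum_{j>i}w_j-w_i\Big)(x_i-u_i)=0.$$

By (4), $\sum w_jx_j\le\gamma\max F_{t-1,l}+1$. Therefore $F_{t,l}\preceq H$ for every $l\le n$. The lemma follows from the identity

$$v_{t+l}-v_t=F_{t,l}+(1-\lambda)\sum_{i=1}^{l-1}F_{t+i,l-i}.\qquad∎$$

Let $A_k=\sum_{j=0}^{k-1}\alpha^j$. Let $U_k$, $U_k^-$ and $\bar\xi_k$ be the averages of $v_{jn}$, $v_{jn-1}$ and $\xi_{jn}$ over $1\le j\le k$, with weights $\alpha^{k-j}/A_k$.

**Lemma 6.** *We have*

$$U_k\preceq\gamma\max U_k^-+1,\tag{5}$$
$$\pi_kc\preceq U_k-\gamma\pi_kPU_k+\gamma H,\tag{6}$$
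$$V^*-V^{\pi_k}\preceq U_k+\gamma H^2.\tag{7}$$

*Proof.* Unroll $g_k=\alpha g_{k-1}+p_{kn}-v_{kn}$. Since $\alpha^k/A_k\to0$,

$$g_k/A_k=c+\gamma PU_k^-+\bar\xi_k-U_k+o(1).$$

Applying $\pi^*$ gives (5). Lemma 5 with $l=1$ gives $U_k-U_k^-\preceq H$, so applying $\pi_k$ gives (6). Finally, (7) follows from (6) and $V^*-V^\pi=(I-\gamma\pi P)^{-1}\pi c$. ∎

When $n=\alpha=1$, we have $U_k^-=U_k+o(1)$, and the same proof recovers the known bound $\Lambda_1(1)\le H$. One state with two actions whose rewards differ by $2\epsilon$ attains it.

**Upper bounds in (3) and Theorem 2(a).** Let $\Delta=H\big(1+\alpha(n-2)/(1+\alpha)\big)$. Lemma 5 gives $v_{jn-1}\preceq v_{(j-1)n}+\Delta$, so $U_k^-\preceq U_{k-1}+\Delta$. By (5), $U_k\preceq H(1+\gamma\Delta)$. By (7), $\Lambda_n(\alpha)\le H^2+\gamma H\Delta$. This implies both bounds. ∎

**Upper bounds in Theorem 2(b) and (c).** Let $\alpha=1$. Let $B$ be the upper limit, as $k\to\infty$, of the supremum of $\max U_k$ over instances. It is finite.

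In block $k$ we have $v_t\le\pi_kp_t$. Combining this with (6) gives

$$v_t-U_k\preceq\gamma\pi_kP(v_{t-1}-U_k)+H.$$

Since $U_k-U_{k-1}=o(1)$, it follows that

$$v_t\preceq B+H^2.\tag{8}$$

Now (5) gives $B\le\gamma(B+H^2)+1$, that is, $B\le H+\gamma H^3$. By (7), $\Lambda_n(1)\le H^3$. Together with (a) and $n+2\le2n$, this proves the upper bound in (b).

If $t-1$ and $t$ lie in the same block, then

$$v_{t-1}-v_t\le\gamma\max(v_{t-2}-v_{t-1})+1.$$

Apply this $n-1$ times, and use (8) and $v_t\succeq0$. The result is

$$v_{kn-1}-v_{kn}\preceq\gamma^{n-1}(B+H^2)+H.$$

The same bound holds for $U_k^--U_k$. Hence (5) gives $B\le\kappa(B+H^2)+H^2$. If $\kappa<1$, then $B+H^2\le2H^2/(1-\kappa)$, and (7) proves the upper bound in (c). ∎

**Proof of Theorem 3(a).** We show that $v_t\preceq H/(1-\mu)$. The claim then follows from (7). For $\alpha=0$, this bound follows from $v_t\le\pi^*p_t$.

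For $\alpha>0$, we have $\alpha\sum_{i=1}^n\mu^{-i}\le1$. Put $z_t=v_t-\pi^*p_t$. In block $k$ we have $z_t\le\alpha\pi^*g_k$, and at its last time $z_t=\alpha\pi^*g_k-\pi^*g_{k+1}$.

Substitute these relations into $\sum_{j=1}^t\mu^{t-j}z_j$. The coefficient of every $\pi^*g_k$ with $k\ge1$ is nonpositive, so the sum is at most $\mu^t\pi^*g_0$. Consequently,

$$\bar v_t:=(1-\mu)\sum_{j=1}^t\mu^{t-j}v_j\quad\text{satisfies}\quad\bar v_t\preceq\gamma\pi^*P\bar v_{t-1}+1.$$

Thus $\bar v_t\preceq H$. Since $v_j\succeq0$, we obtain $(1-\mu)v_t\preceq H$. ∎

**Proof of Proposition 4.** The functions $v_t$ are still uniformly bounded, and $v_t\succeq0$. Let $\bar q_k$ be the mean of $q_t$ over block $k-1$, and put $z_k=\min_a\bar q_k$. The gap is now $g_k=\bar q_k-z_k$.

Let $Z_k$ be the mean of $z_1,\dots,z_k$, and let $W_k$ be the mean of $v_1,\dots,v_{kn}$. A minimum of means is at least the mean of the minima, so $Z_k\ge W_k$. Unrolling the gaps gives

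$$g_k/k=c+\gamma PW_k+\bar\xi-Z_k+o(1),\qquad0\le\bar\xi\le1.$$

Applying $\pi^*$ yields $Z_k\preceq H$. Applying $\pi_k$ then yields $\pi_kc\preceq H$. Therefore $V^*-V^{\pi_k}\preceq H^2$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof Sketch

We regard each state as a device that turns the time series of its successors into a time series of its own. Lemma 8 uses the gap term to add up to $n$ pulses, each of height comparable to $\alpha H$. From these pulses we build a sawtooth that falls at refresh times. Lemma 9 shows that such a sawtooth hides a very good self-loop.

For Theorem 2(b), we let the algorithm discover the hidden loop. This creates a fall about $H$ times larger than the original one. Carrying it to the next refresh time discounts it by about $\gamma^n$. When $\kappa>1$, we can repeat the construction with a larger fall each time.

### C.2 Proofs

We use (4) with arbitrary real costs $c$. It is an instance of (2) with $r=-c$, $Q_t=H/2-q_t$ and $\varepsilon_{t-1}=1/2-\xi_t$. States may have different numbers of actions, because duplicating an action changes nothing. Unspecified errors $\xi$ are zero.

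A *signal* is a bounded function $f:\mathbb Z\to\mathbb R$. We write $(Lf)(t)=\gamma f(t-1)$.

We call $f$ *realizable* if there is an $R$ with the following property. For all $j\in\mathbb Z$ and $T\ge0$, some finite instance of (4) with $\|c\|,\|q_0\|\le R$ has a state $s$ such that

$$v_t(s)=f(jn+t),\qquad 0\le t\le T.$$

We then call $f$ the *output* of $s$. The *input* of an action is its sequence $p_t$.

**Lemma 7 (Construction Rules).**

1. *Realizability is preserved by shifting time by a multiple of $n$, adding a constant, and multiplying by a number in $[0,1]$.*
2. *Every signal with values in an interval of length $H$ is realizable.*
3. *If $f_1,f_2$ are realizable, so is every convex combination of $Lf_1$ and $Lf_2$.*
4. *Let $u$ be a signal. Consider countably many inputs $p_a=c_a+Lf_a$ with bounded costs $c_a$. Each $f_a$ is either $u$ itself or a shift, by a multiple of $n$, of one of finitely many realizable signals. Suppose that numbers $g_a(k)$ satisfy*
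$$u(t)=\min_a\,[\alpha g_a(k)+p_a(t)]\ \text{ in block }k,\qquad g_a(k)=\alpha g_a(k-1)+p_a(kn)-u(kn).$$
*Suppose also that $g_a(k)$ is bounded over the pairs $(a,k)$ for which $a$ attains the minimum at some time after $kn$. Then $u$ is realizable.*

*Proof.* For rule 1, shifts are built into the definition. To add $b$, add $(1-\gamma)b$ to the costs and $b$ to $q_0$. To scale, multiply $c$, $q_0$ and $\xi$ by the factor.

For rule 2, we may assume $0\le f\le H$ and $j=0$. Take a zero-cost chain $0\to1\to\dots\to T$ with $T$ absorbing. Set $v_0(i)=f(i)$ and $\xi_t(i)=f(t+i)/H$. Induction gives $v_t(i)=f(t+i)$ whenever $t+i\le T$.

For rule 3, add a state with one action that moves randomly to the two given states.

For rule 4, keep one minimizing action for each time in $[jn,jn+T]$. Let it lead, at cost $c_a$, to a state with output $f_a$. If $f_a=u$, it is a self-loop. Give it the initial value $u(jn)+g_a(j)$. These values are uniformly bounded, and their minimum is $u(jn)$. Induction shows that the output is $u$. Any additional action with bounded gap may also be kept. ∎

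We call the state in rule 4 a *gate*. For $\alpha>0$, put $\sigma=2\alpha/(1+\alpha)$. A *pulse train* is a signal that equals $\sigma-1$ at refresh times and equals a constant $b(k)\in[0,\sigma]$ at the other times of block $k$.

**Lemma 8 (Adding Pulses).** *Let $\alpha>0$ and $h>0$. Suppose that $F+h\phi$ is realizable whenever $\|\phi\|\le1$. Let $0\le N\le n$, and let $\chi_0,\dots,\chi_{N-1}$ be pulse trains. Then*

$$L^NF+\gamma^Nh\Big(\sum_{j=0}^{N-1}\chi_j(\cdot-j)+\phi\Big)$$

*is realizable whenever $\|\phi\|\le1$ and $\phi$ vanishes on the residues $0,\dots,N-1$ modulo $n$.*

*Proof.* We use induction on $N$. The case $N=0$ is the assumption. For $N\ge1$, put $h'=\gamma^Nh$, and let $G$ be the desired signal with the term $h'\chi_0$ omitted.

Let $\psi$ be supported on refresh times, with $\|\psi\|\le1$. Then $\|\phi+\psi\|\le1$, and $(\phi+\psi)(\cdot+1)$ vanishes on the residues $0,\dots,N-2$. By the induction hypothesis, $G+h'\psi=Lf$ for a realizable $f$.

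Let $b(k)$ be the heights of $\chi_0$, and choose

$$\psi(kn)=\sigma-1+b(k)/\alpha-b(k-1).$$

This lies in $[-1,1]$ because $\sigma+\sigma/\alpha=2$. Form a gate with

$$p_1=G+h'\psi,\quad g_1(k)=h'b(k)/\alpha,\qquad p_2=G+h'(\sigma-\mathbf 1_{n\mathbb Z}),\quad g_2(k)=0.$$

At the non-refresh times of block $k$, the two values are $G+h'b(k)$ and $G+h'\sigma$. At time $kn$, they are $G+h'(\sigma-1)+g_1(k)$ and $G+h'(\sigma-1)$. The gate equations therefore hold with output $G+h'\chi_0$. ∎

**Lemma 9 (Hiding a Loop).** *Let a state have output $w$, and put $e=w-Lw$. A self-loop of cost $c$ can be added to it, with a bounded initial gap and without changing its output, in either of the following cases.*

1. *$\alpha<1$, and $c\ge\alpha\bar e(k)+(1-\alpha)e(t)$ for all $k$ and all $t$ in block $k$, where $\bar e(k)=(1-\alpha)\sum_{j\ge0}\alpha^je((k-j)n)$.*
2. *$\alpha=1$, and the sums of $c-e(kn)$ over consecutive values of $k$ are bounded below.*

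*Proof.* In block $k$, the value of the loop minus $w(t)$ is $\alpha g(k)+c-e(t)$. At the last time of the block, this difference becomes $g(k+1)$. We need it to be nonnegative at all times. In the first case, take $g(k)=(c-\bar e(k))/(1-\alpha)$. In the second, start with a sufficiently large gap. ∎

We will use the identity

$$e(t)=\gamma\big(w(t)-w(t-1)\big)+(1-\gamma)w(t).\tag{9}$$

In each example below, a bad self-loop is greedy at a state $y$. Ties are inessential. We may lower the cost of this loop by a small amount and add that amount to its error at every sweep but the last. It then becomes the only greedy action.

**Lower bounds in (3), Theorem 2(c) and Theorem 3(b).** Let $y$ be the first state of a zero-cost chain with output $H\mathbf 1_{n\mathbb Z}$. Add a self-loop of cost $H$ and gap zero. Since $n\ge2$, its input is $H$ at refresh times and at least $H$ otherwise. The output is unchanged, and the loop is greedy at every refresh time. Following the loop costs $H^2$, while following the chain costs nothing. Thus $\Lambda_n(\alpha)\ge H^2$.

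Next, let a state $x$ have the $n$-periodic output $w(i)=iH/(n-1)$ for $0\le i<n$. Then $e(kn)=-\gamma H$, and (9) gives $e\le\gamma H/(n-1)+1$. By Lemma 9, we can hide at $x$ a loop of cost

$$c=1-\gamma H\,\frac{n\alpha-1}{n-1}.$$

Add an action from $y$ to $x$ with cost $H$ and initial gap zero. Its input is at least $H$, so the loop at $y$ remains greedy. Moving to $x$ and staying there costs $H+\gamma Hc$. The loss is therefore at least

$$H^2-H-\gamma Hc=\gamma^2H^2\Big(1+\frac{n\alpha-1}{n-1}\Big).\qquad∎$$

**Lower bound in Theorem 2(a).** Here $\alpha=\sigma=1$. Let $\chi$ be $0$ at refresh times and in block $-1$, and $1$ elsewhere. Let $\phi(0)=\phi(1)=-1$. Let $\phi=1$ at all other times congruent to $0$ or $1$ modulo $n$, and $\phi=0$ elsewhere. Define

$$z(t)=\sum_{j=2}^{n-1}\chi(t-j)+\phi(t),\qquad\eta=\gamma^nH/2.$$

Apply Lemma 8 with $F=0$, $h=H/2$ and $N=n-2$, and then apply $L^2$. This shows that $\eta z$ is an admissible input of a gate. Directly from the definition:

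- $z\ge-1$ everywhere, and $z(t)\ge n-3$ for $t>n$;
- $z(0)=-1$, and $z(i)=i-2$ for $1\le i<n$;
- $z(kn)=n-1$ for $k\ne0$.

Form a gate with inputs $\eta z(\cdot-jn)$ for $j\in\mathbb Z$. Set $g_j(k)=\eta n$ for $k<j$, and $g_j(k)=0$ for $k\ge j$. We check the gate equations in units of $\eta$.

At time $kn+i$ with $1\le i<n$, action $k$ has value $i-2$, and every other action has value at least $n-3$. At time $kn$, actions $j\le k$ have value $n-1$, and the others have value $2n-1$. The gaps are therefore as prescribed, and the output is

$$u(kn)=\eta(n-1),\qquad u(kn+i)=\eta(i-2).$$

Let $x$ have output $w=L^{n-1}u=\gamma^{n-1}u(\cdot+1)$. Both $w$ and its increments are largest at times congruent to $-1$. By (9), so is $e$. Moreover,

$$e(-1)-e(0)=w(-1)-w(0)+\gamma\big(w(-1)-w(-2)\big)=\gamma^{n-1}\eta\,(n+2\gamma).$$

Hide at $x$ a loop of cost $e(0)$. Give $y$ two actions with gap zero: a free move to $x$, and a self-loop of cost $\gamma e(-1)$.

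The output of $y$ is $Lw$. Indeed, with this output the input of the loop exceeds $Lw(t)$ by $\gamma(e(-1)-e(t-1))\ge0$, with equality at refresh times. The loop at $y$ is thus greedy at every refresh time. Compared with moving to $x$ and staying there, it loses

$$\gamma H\big(e(-1)-e(0)\big)=\tfrac12\gamma^{2n}(n+2\gamma)H^2\ge\tfrac12\gamma^{2n+1}(n+2)H^2.\qquad∎$$

**Proof of Theorem 3(c).** Assume $\alpha>0$. Apply Lemma 8 with $F=0$, $h=H/2$ and $N=n$. Let every pulse train have height $\sigma$ in even blocks and $0$ in odd blocks.

The shifted trains sum to $\sigma-1+\sigma\tau$. Here $\tau$ has period $2n$, with $\tau(i)=i$ and $\tau(n+i)=n-1-i$ for $0\le i<n$. Hence

$$p(t)=\eta\,\tau(t-1),\qquad\eta=\frac{\gamma^{n+1}\alpha H}{1+\alpha},$$

is an admissible input. Form a gate from $p$ and the constant $b=\alpha\eta(n-1)/(1+\alpha)$. Give the constant gap zero. Give $p$ gap zero in even blocks and gap $b/\alpha$ in odd blocks.

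Since $p(n)-b=b/\alpha$ and $p(2n)=0$, the gate equations hold. The output $u$ is $\min\{p,b\}$ in even blocks and $b$ in odd blocks.

Let $x$ have output $w=L^{n-1}(u-b)$, and put

$$E=\gamma^{n-1}b=\frac{\gamma^{2n}\alpha^2(n-1)H}{(1+\alpha)^2}\le\frac{H^2}4.$$

Then $-E\le w\le0$, and the increments of $w$ are at most $\eta\le H/2$. By (9), $e\le H/2$. At refresh times, $e$ alternates between $-E$ and $0$, so $\bar e\le-\alpha E/(1+\alpha)$ when $\alpha<1$. In both cases of Lemma 9, we can hide at $x$ a loop of cost

$$c=\frac H2-\frac{\alpha^2E}{1+\alpha}.$$

Give $y$ a free move to $x$ and a self-loop of cost $-\gamma E/H$, both with initial gap zero. Since $Lw\ge-\gamma E$, the output of $y$ can be taken to be the constant $-\gamma E$, with the loop always greedy. Consequently,

$$\Lambda_n(\alpha)\ge-\gamma E-\gamma Hc\ge\tfrac18\gamma^{2n+1}\alpha^4(n-1)H^2-H^2.$$

Adding $\Lambda_n(\alpha)\ge H^2$ and dividing by two proves the claim. ∎

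It remains to prove the lower bound in Theorem 2(b). Let $\alpha=1$, $H\ge8$ and $\kappa>1$. Note that $\gamma^H\ge(7/8)^8>1/3$. For $n\le H$, the bound follows from part (a), because $\gamma^{2n+1}>1/24$.

Assume now that $n\ge H$. Fix $\omega\in(1/\kappa,1)$, and put

$$N=\lfloor H\rfloor-3,\qquad\eta=\tfrac12\gamma^{N+2}(1-\omega)H,\qquad D^*=\tfrac13(N-1)\eta.$$

A *cliff of height $X>0$* is a realizable signal $f$ such that $f(t)=0$ for $t\le0$, $f(1)=-X$, and $-2X\le f\le0$.

**Lemma 10 (Enlarging a Cliff).** *Suppose that a cliff of height $X$ exists and that $D:=\omega\gamma^{n-1}X\le D^*$. Put $Y=\gamma HD=\omega\kappa X$. Then $\Lambda_n(1)\ge Y$, and cliffs of every height less than $Y$ exist.*

*Proof.* **Step 1: an input that falls and recovers.** Let $f$ be the cliff, and set

$$F=\omega L^{n-2-N}f(\cdot+n),\qquad h=\gamma(1-\omega)H/2.$$

Since $N\le n-3$, rules 1–3 show that $F+h\phi$ is realizable whenever $\|\phi\|\le1$. Let $\chi$ be the indicator of the positive non-refresh times. By Lemma 8, followed by $L$,

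$$p(t)=\omega\gamma^{n-1}f(t+1)+\eta\sum_{j=1}^N\chi(t-j)$$

is an admissible input. It satisfies $p(t)=0$ for $t<0$, $p(0)=-D$, and $p\ge-2D$. For $t>N$, at least $N-1$ terms of the sum equal $1$, so $p(t)\ge D$.

**Step 2: a sawtooth with a hidden loop.** Form a gate $x$ with the following actions. We prescribe their gaps for $k\le0$.

- For each $j\le0$, action $j$ has input $p(\cdot-jn)$. Its gap is $D$ for $k<j$, zero for $k=j$, and $\sum_{i=1}^{k-j}p(in)\ge D$ for $k>j$.
- An *idle* action has input $0$ and gap $D$.
- A self-loop has cost $-\gamma D$ and gap $4D$.

We claim that the output for $k\le0$ and $0<i<n$ is

$$u(kn)=0,\qquad u(kn+i)=\min\{p(i),D\}.$$

In particular, $u(kn+n-1)=D$.

At time $kn+i$, action $k$ has value $p(i)$. The idle action and the actions $j>k$ have value $D$. The actions $j<k$ have value at least $2D$, and the loop has value at least $4D-3\gamma D>D$.

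At time $kn$, action $k$ has value $D-D=0$. Every other value equals the prescribed gap. This proves the claim.

**Step 3: the loop is discovered.** Continue the gate equations forward from time $n$. The minima are attained, because the gaps tend to infinity as $j\to-\infty$. We find $u(n)=D$, and the idle action receives gap zero.

After time $n$, every action $j\le0$ has value at least $D$. While the idle gap is zero, we have $u\le0$. At each later refresh time, until the loop is a minimizer, the idle gap stays zero and the gap of the loop decreases by at least $\gamma D$.

The loop must therefore be a minimizer at some refresh time. From then on its gap is zero, and

$$u(t)=-\gamma D+\gamma u(t-1)<0.$$

Since $\gamma H\ge2$, induction gives $u\ge-Y$ at all times. Thus $u$ eventually decreases to $-Y$. Any action that is still to attain the minimum has gap at most $4D$, so rule 4 shows that $u$ is realizable.

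Put $p'=-\gamma D+Lu$. Then $p'\ge-Y$, and $p'$ eventually decreases to $-Y$. Also $p'(kn)\le0$ for every $k$, with equality for $k\le1$.

**Step 4: the loss.** Realize $x$ on the time window $[-kn,0]$, keeping its loop. Give $y$ a self-loop with cost and gap zero. Add a move from $y$ to $x$ with cost $-\gamma D$ and gap $Y$.

The input of this move is $p'$. Its gap therefore stays equal to $Y$, and the output of $y$ stays zero. The greedy policy remains at $y$ at total cost zero. Moving to $x$ and staying there costs $-\gamma DH=-Y$. Since $k$ is arbitrary, $\Lambda_n(1)\ge Y$.

**Step 5: a new cliff.** Choose $K$ so large that $p'$ is nonincreasing and at most $-Y/2$ from time $(K-1)n$ onward. Form a gate with inputs $0$ and $p'$. For $k\le K$, give the first input gap zero and the second input gap

$$g(k)=-\sum_{k<i\le K}p'(in).$$

These gaps are bounded. In blocks $k\le K-2$ we have $g(k)\ge Y$, so $g(k)+p'\ge0$. In block $K-1$ we have $g(K-1)+p'(t)=p'(t)-p'(Kn)\ge0$.

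The output is therefore zero up to time $Kn$. Afterwards it equals $p'\in[-Y,-Y/2]$, and the first input never attains the minimum again. Shifted by $Kn$, this output is a cliff of height $-p'(Kn+1)$.

That height tends to $Y$ as $K\to\infty$. Rule 1 supplies all smaller heights. ∎

**Lower bound in Theorem 2(b).** Rule 2 gives a cliff of height $H$, and cliffs can be scaled down. Since $\omega\kappa>1$, finitely many applications of Lemma 10 produce a cliff with $D=D^*$. One more application gives

$$\Lambda_n(1)\ge\gamma HD^*=\frac{(N-1)\gamma^{N+3}(1-\omega)H^2}{6}\ge\frac{(1-\omega)H^3}{48}.$$

The last step uses $N-1\ge H-5\ge3H/8$ and $\gamma^{N+3}\ge\gamma^H>1/3$. Letting $\omega\downarrow1/\kappa$ and recalling that $2\epsilon=1$ completes the proof. ∎
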